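# The cost of complementarity in nonconvex, nonsmooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The stopping test of the feasible SQP gradient sampling algorithm of Tang et al. (Numer Algor 65:1–22, 2014) combines gradients sampled in a ball with constraint values taken at its center. It can therefore demand a complementarity error $\eta$ far below the sampling radius. We determine the cost of this demand for Lipschitz problems with $n$ variables, $m$ inequality constraints and a feasible starting point. Fix $n\ge4$, $m\ge4n-4$, the sampling radius, and a positive gradient tolerance of at most $1/(16n)$. Then the optimal number of evaluations for a randomized algorithm is $\eta^{-(n-3)/(n-2)}$, up to logarithmic factors. The lower bound holds for a linear objective and piecewise affine constraints, even with an infinite sampling radius. The upper bound improves the known order $\eta^{-1}$ in every fixed dimension, and it is polylogarithmic in $1/\eta$ for $n\le3$. Only evaluations are counted, not arithmetic operations.

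**Keywords** Nonsmooth optimization · Gradient sampling · Feasible algorithm · Complementarity · Oracle complexity

**Mathematics Subject Classifications (2020)** 90C30 · 90C60 · 68Q17

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le0,\ \ i\in I=\{1,\dots,m\},\tag{1}$$

in which $f$ and the $c_i$ are Lipschitz but need not be smooth or convex. We write $\mathcal F$ for its feasible set and put $C=\max_{i\in I}c_i$.

The gradient sampling (GS) algorithm of Burke, Lewis and Overton [1] looks for a short convex combination of gradients sampled within a radius $\delta$ of the iterate. Curtis and Overton [2] combined it with sequential quadratic programming (SQP) to treat constraints. Tang, Liu, Jian and Li [3] then gave a feasible SQP-GS algorithm based on the improvement function. In both constrained methods the gradients come from the whole ball, but the constraint values come from its center. The stopping test of [3] thus involves three accuracies: the radius $\delta$, the norm $\varepsilon$ of the combined gradient, and the complementarity error $\eta$. The last may be much smaller than the first. Indeed, the radius is reduced in [3] only when $\eta=O(\delta^2)$, and the stationarity notion used there at a fixed radius has $\eta=0$.

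The first two accuracies have been studied in detail. Without constraints, $\tilde O(\delta^{-1}\varepsilon^{-3})$ evaluations suffice [4, 5], where the tilde hides logarithms. Kornowski [6] proved a matching bound for zero-respecting algorithms in high dimension, in a range of the parameters. Lower bounds for known feasible sets appear in [7, 8]. For Lipschitz inequality constraints, Grimmer and Jia [9] obtained the unconstrained rate with a complementarity error $O(\delta)$. Running their method with a radius of order $\eta$ costs $\tilde O(\eta^{-1}\varepsilon^{-3})$ evaluations. For fixed $\delta$ and $\varepsilon$, we know of no better upper bound, and of no lower bound that grows like a power of $1/\eta$. One might hope for a logarithmic cost, since bisection locates the boundary of $\mathcal F$ quickly.

In this paper we find the exact exponent of $\eta$. For $n\ge3$ put

$$\alpha=\frac{n-3}{n-2}.$$

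With the Lipschitz constants and the initial objective gap normalized, we prove the following.

(i) If $n\ge4$, $m\ge4n-4$ and $\varepsilon\le1/(16n)$, every randomized algorithm needs $\Omega(\eta^{-\alpha}/\log^2(1/\eta))$ evaluations in the worst case, whatever the radius (Theorem 1).

(ii) For fixed $n\ge3$, $m$, $\delta>0$ and $\varepsilon>0$, a feasible descent algorithm needs only $O(\eta^{-\alpha}\log^7(1/\eta))$ evaluations in expectation (Theorem 2).

So complementarity has polylogarithmic cost up to dimension three, while with four variables and twelve constraints it costs about $\eta^{-1/2}$. The lower bound applies to every modification of the algorithm in [3] that keeps its stopping test and bounded Hessian approximations.

Our hard instances force an algorithm either to follow a hidden path or to find a Brouwer fixed point. Fearnley et al. [10] combined these two kinds of difficulty to classify smooth KKT problems, and Ding and Yuan [8] used Brouwer lower bounds to construct hard objectives for deterministic algorithms. Here the objective is known, and the fixed point problem lies in the pattern of nearly active constraints. We use the fixed point bound of Chen and Teng [11] and the resampling argument of Aldous [12] and Aaronson [13]. Our random path follows Häggström and Mossel [14]; unpredictable walks of this kind were used for stationarity lower bounds by Bubeck and Mikulincer [15]. The upper bound uses bisection by topological degree (cf. [16]), gradient sampling on segments [4, 5], and a monotonicity check in the spirit of [17].

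A limitation is that our algorithm serves to identify the exponent and is not meant for practical use. Its constants grow at least exponentially with $n$, and we do not bound its work between evaluations. Section 2 fixes the model and Section 3 proves the lower bound. The algorithm is presented in Section 4 and analyzed in Section 5, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B_r(x)$ is the closed ball of radius $r$ about $x$.

## 2 Preliminaries

We first state the model and relate it to the feasible SQP-GS method. We then recall the fixed point bound that we need.

**Assumption 1** *The functions $f$ and $c_i$, $i\in I$, are 1-Lipschitz on $\mathbb R^n$. A point $x^0\in\mathcal F$ is given, and $f(x^0)-\inf_{\mathcal F}f\le1$.*

Let $\bar\partial f$ be the Clarke subdifferential. For $0<\delta\le\infty$, the Goldstein subdifferential [18] is
$$\bar\partial_\delta f(x)=\operatorname{co}\bigcup_{\|y-x\|\le\delta}\bar\partial f(y).$$

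An *evaluation* at a point, feasible or not, returns the values of all $m+1$ functions and one Clarke subgradient of each. This subgradient is the gradient wherever the gradient exists. For the lower bound, an evaluation may reveal the entire germs of the functions at the point, and nothing else. Algorithms may be randomized, and computation between evaluations is free.

**Definition 1** *A point $x\in\mathcal F$ is $(\delta,\varepsilon,\eta)$-stationary if there are $g_0\in\bar\partial_\delta f(x)$, $g_i\in\bar\partial_\delta c_i(x)$ and multipliers $\mu_0,\dots,\mu_m\ge0$ with sum one such that*
$$\Big\|\sum_{i=0}^m\mu_ig_i\Big\|\le\varepsilon,\qquad \sum_{i\in I}\mu_i|c_i(x)|\le\eta .$$

At a feasible point $x$, the method of [3] takes a positive definite matrix $H$ and finite sample sets $\mathcal B_f,\mathcal B_{c_i}\subset\mathbb B_\delta(x)$, and solves

$$\begin{array}{ll}\min\limits_{d,z}& z+\frac12d^THd\\ \text{s.t.}&\nabla f(y)^Td\le z,\quad y\in\mathcal B_f,\\ &c_i(x)+\nabla c_i(y)^Td\le z,\quad y\in\mathcal B_{c_i},\ i\in I.\end{array}\tag{2}$$

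Its KKT conditions give convex weights $\mu_i$ and averaged gradients $g_i$ with
$$Hd=-\sum_{i=0}^m\mu_ig_i,\qquad -z=d^THd+\sum_{i\in I}\mu_i|c_i(x)|.$$

**Remark 1** The implementation in [3] stops only when $|z|$ is below a tolerance. If $\|H\|\le b$ and $|z|\le\eta$, the last two identities show that $x$ is $(\delta,\sqrt{b\eta},\eta)$-stationary.

A map $B:\{1,\dots,N\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ is a *Brouwer function* if $p+B(p)$ always lies in the grid and $\|B(p)-B(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$. Every such function has a zero.

**Lemma 1** ([11, Theorem 2.2]) *Fix $k\ge2$. A randomized algorithm that finds a zero of every Brouwer function makes $\Omega(N^{k-1})$ queries in expectation on some Brouwer function.*

We also use the existence, additivity and homotopy invariance properties of the Brouwer degree [19, Chapter 1].

## 3 The lower bound

In this section $n\ge4$, $k=n-2$, $\beta=1/(8k)$, and implied constants depend only on $n$. We build the instances at a convenient scale and normalize them at the end.

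The data are a Brouwer function $B$ on $\{1,\dots,N\}^k$, a number $T=2^L$ with integer $L\ge2$, and a piecewise affine 1-Lipschitz function $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)=0$. Divide $[0,1]^k$ into the cells $\prod_i[(p_i-1)/N,\,p_i/N]$. For $1\le j\le k$, let $S_j$ be the union of the cells with $B(p)=e_j$. Let $S_0$ be the union of the remaining cells. For $u\in\mathbb R^k$ define
$$\phi_j(u)=\min\Big\{\operatorname{dist}_\infty(u,S_j),\frac1{4N}\Big\},\qquad \ell_0(u)=\frac1k\sum_{i=1}^ku_i,\qquad \ell_j(u)=-u_j\ \ (j\ge1).$$

Write $x=(t,y,u)\in\mathbb R\times\mathbb R\times\mathbb R^k$ and $h=y-\gamma(t)$. The objective is $f=-t$. The constraints are the bounds
$$-t\le0,\qquad t-T\le0,\qquad -u_i\le0,\qquad u_i-1\le0\quad(1\le i\le k),$$
together with $c_j^\pm\le0$ for $0\le j\le k$, where

$$c_j^\pm(x)=\min\Big\{\ell_j(u)+3,\ \max\big\{\pm h-1-\beta\phi_j(u),\ \ \ell_j(u)-3+\beta|h|\big\}\Big\}.\tag{3}$$

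There are $4k+4=4n-4$ constraints in all.

The piece $\ell_j+3$ hides $\gamma$ from distant evaluations. It also creates stationary points, because zero is a convex combination of the $\nabla\ell_j$. The terms $\phi_j$ confine these points to the neighborhoods of the zeros of $B$. The next two lemmas make this precise.

**Lemma 2**

(i) *All the functions are piecewise affine and 2-Lipschitz.*

(ii) *The feasible set is $\{0\le t\le T,\ u\in[0,1]^k,\ |h|\le1\}$.*

(iii) *If $|h|>R:=6/\beta$ at $x$, then $c_j^\pm=\ell_j+3$ near $x$.*

(iv) *Given $\gamma$, the germs at $x$ are determined by the values of $B$ on the cells within $\ell_\infty$-distance $1/(3N)$ of $u$. There are at most $2^k$ such cells.*

*Proof* Parts (i), (iii) and (iv) follow directly from the definitions. On the cube we have $|\ell_j|\le1$, so $\ell_j+3>0$. Feasibility therefore requires $|h|\le1+\beta\phi_j(u)$ for all $j$, and $\min_j\phi_j(u)=0$. Conversely, if $|h|\le1$, both terms of the maximum in (3) are nonpositive. □

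Call a cell *near* $u$ if its $\ell_\infty$-distance from $u$ is less than $1/(4N)$.

**Lemma 3** *Let $x=(t,y,u)$ be $(\infty,1/(8n),\eta')$-stationary, where $\eta'\le1/(550n^2N)$. Then $t>T-1$, or $B$ vanishes on a cell near $u$.*

*Proof* Suppose that neither holds. We treat $h\ge0$; for $h<0$, exchange $c_j^+$ with $c_j^-$ and reverse the $y$-component of the direction below.

The indices of near cells differ by at most one in each coordinate. Hence $B$ cannot take both values $e_i$ and $-e_i$ on them. Put $v_i=1$ if it takes the value $e_i$, and $v_i=-1$ if it takes the value $-e_i$. If it takes neither, put $v_i=1$ when $u_i\le1/2$ and $v_i=-1$ otherwise. Finally, if $v$ has a negative entry, multiply one such entry by $2k$. The vector $d=(1,-3,v)$ satisfies $\|d\|^2\le4k^2+k+9\le4n^2$.

Let $\zeta=\beta/(4N)$. We claim that $f$, and each constraint whose value at $x$ exceeds $-\zeta$, decreases along $d$ at rate at least $1/2$ on all of $\mathbb R^n$.

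This is clear for $-t$. The constraints $t-T$ and $c_j^-$ are at most $-1$ at $x$. If $u_i<\zeta$, all near cells have $p_i=1$, so $B\ne-e_i$ on them and $v_i=1$. Similarly, $u_i>1-\zeta$ gives $v_i\le-1$.

Now let $c_j^+(x)>-\zeta$. Since $\ell_j(u)-3+\beta|h|\le-1$ and $h\le1$, we get $\phi_j(u)<1/(4N)$. Thus $S_j$ contains a near cell. If $j\ge1$, then $\ell_j(v)=-1$. If $j=0$, then $B$ takes some value $-e_i$ on that cell, and $\ell_0(v)\le(-2k+k-1)/k\le-1$. Along $d$, the rate of change of $h$ lies in $[-4,-2]$. The three pieces of (3) therefore change at rates at most
$$-1,\qquad -2+2k\beta,\qquad -1+4\beta .$$
Each is at most $-1/2$, which proves the claim.

Take $\mu_i,g_i$ as in Definition 1, and let $\bar\mu$ be the total weight of the constraints with value at most $-\zeta$. Then $\bar\mu\le\eta'/\zeta<1/(17n)$. By the claim and Lemma 2(i),
$$-\frac14\le\sum_i\mu_ig_i^Td\le-\frac{1-\bar\mu}2+4n\bar\mu<-\frac14,$$
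a contradiction. □

We now choose $\gamma$ at random. For each dyadic interval $A\subset[0,T]$ of length $1,2,\dots,T/2$, take an independent variable $\xi_A$ uniform on $[-1,1]$, and put

$$\gamma(t)=\frac1L\sum_A\xi_A\,\big|A\cap(-\infty,t]\big|.\tag{4}$$

This function is piecewise affine and 1-Lipschitz, and $\gamma(0)=0$.

**Lemma 4** *Fix $B$ and draw $\gamma$ by (4). An algorithm that makes at most $q$ evaluations evaluates at a feasible point with $t>T-1$ with probability $O(qL^2/T)$.*

*Proof* We may fix the random choices of the algorithm. For $s\in\{0,\dots,T-1\}$, obtain $\gamma^s$ from $\gamma$ by resampling all $\xi_A$ with $A\subset[s,T]$. The pair $(\gamma,\gamma^s)$ is exchangeable, and the two functions agree on $(-\infty,s]$.

Say that $(t,y,u)$ *touches* $\gamma$ if $t\ge s$ and $|y-\gamma(t)|\le R$, and likewise for $\gamma^s$. By Lemma 2(iii), a point that touches neither function receives the same answer in both instances.

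On the event of the lemma, the run on $\gamma$ touches $\gamma$. Consider its first evaluation that touches either function. The run on $\gamma^s$ makes the same evaluation. Hence one of the two runs touches the function of the other. By exchangeability, the probability in the lemma is at most $2P_s$, where $P_s$ is the probability that the run on $\gamma$ touches $\gamma^s$.

Condition on $\gamma$, which fixes the points of that run. Let $(t,y,u)$ be one of them, with $t\ge s$, and put $\bar t=\min\{t,T\}$. If $\bar t-s\ge2$, then $[s,\bar t]$ contains one of the intervals $A$ with $|A|\ge(\bar t-s)/4$. Given all variables except the resampled $\xi_A$, the value $\gamma^s(t)$ is uniform on an interval of length $2|A|/L$. In all cases, then, the point touches $\gamma^s$ with probability at most $\min\{1,4RL/(\bar t-s)\}$. The sum of these bounds over $s\le\bar t$ is $O(L^2)$. Thus $\sum_sP_s=O(qL^2)$, and some $P_s$ is $O(qL^2/T)$. □

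**Theorem 1** *Let $n\ge4$, $m\ge4n-4$, $0<\delta\le\infty$ and $0\le\varepsilon\le1/(16n)$. Suppose that a randomized algorithm returns a $(\delta,\varepsilon,\eta)$-stationary point with probability at least $2/3$ on every problem that satisfies Assumption 1 and has a linear objective and piecewise affine constraints. Then, as $\eta\to0$, its expected number of evaluations on some such problem is*
$$\Omega\big(\eta^{-\alpha}/\log^2(1/\eta)\big).$$

*Proof* Let $N=\lceil\eta^{-1/k}\rceil$, and let $T$ be the largest power of two with $NT\le1/(1100n^2\eta)$. Both $T$ and $N^{k-1}$ have order $\eta^{-\alpha}$.

Replace each function $c$ of the construction, including the objective, by $c(Tx)/(2T)$. Repeat a constraint if $m>4n-4$. Assumption 1 now holds with $x^0=0$. If $x$ is $(\delta,\varepsilon,\eta)$-stationary for the scaled problem, then $Tx$ is $(\infty,2\varepsilon,2T\eta)$-stationary for the original one, so Lemma 3 applies.

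Let $q_0$ be the worst-case expected number of evaluations. Abort the algorithm if it exceeds $12q_0$ evaluations, and otherwise add an evaluation at its output. The modified algorithm makes at most $q=12q_0+1$ evaluations, and one of them is at a stationary point with probability at least $7/12$.

If the probability in Lemma 4 exceeds $1/12$ for some $B$, then $q=\Omega(T/L^2)$ and we are done. Otherwise, for every $B$ and with $\gamma$ drawn by (4), some evaluation has a zero cell of $B$ near it with probability at least $1/2$. By Lemma 2(iv), we can draw $\gamma$ ourselves and simulate the run with $2^kq$ queries to $B$. Repeating until a zero is seen takes at most $2^{k+1}q$ queries in expectation. Lemma 1 gives $q=\Omega(N^{k-1})$. □

**Remark 2**

(i) By Remark 1, the same bound holds for passing the test $|z|\le\eta$ in (2) with uniformly bounded matrices $H$. This is so for all sample sizes, radii and line searches.

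(ii) Since $\alpha\to1$ as $n\to\infty$, no bound $K(n,m,\delta,\varepsilon)\,\eta^{-a}$ with a fixed $a<1$ holds in all dimensions. In this sense the exponent one obtained from [9] is optimal.

## 4 A multiscale feasible algorithm

From now on $n\ge3$, $m\ge1$ and $\delta,\varepsilon\in(0,1]$ are fixed, and implied constants may depend on all four. Put
$$\kappa=\varepsilon/4,\qquad\theta=\kappa^3/400,\qquad\bar s=\kappa\eta/2,\qquad\nu=\kappa^2\eta/16 .$$

A standard feasible direction step has length of order $\eta$. Our algorithm tries much longer steps at logarithmic cost. When one fails, a degree argument produces a stationary point or a substantially new gradient.

The algorithm keeps finite nonempty sets $G_0,G_1,\dots,G_m$ of subgradients of $f,c_1,\dots,c_m$. Let
$$\mathcal K=\Big\{J\subset I:\ \operatorname{dist}\Big(0,\operatorname{co}\Big(G_0\cup\bigcup_{i\in J}G_i\Big)\Big)>\varepsilon\Big\}.$$
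This family is closed under taking subsets. Suppose that $\emptyset\in\mathcal K$. Fix $g^0\in G_0$ and call the linear function $t(x)=-(g^0)^Tx/\|g^0\|$ the *time* of $x$.

For $J\in\mathcal K$, let $e$ be the unit vector opposite to the least-norm element of the convex hull above. Then $g^Te\le-\varepsilon$ on that hull, so $\varepsilon\le t(e)\le1$. Put $d_J=e/t(e)$ and
$$V_0=\operatorname{co}\{d_J:J\in\mathcal K\},\qquad V_i=\operatorname{co}\{d_J:i\in J\in\mathcal K\}\quad(i\in I).$$
Some $V_i$ with $i\in I$ may be empty. For $0\le i\le m$, $d\in V_i$ and $g\in G_i$,

$$t(d)=1,\qquad1\le\|d\|\le\frac1\varepsilon\le\frac1{2\kappa},\qquad g^Td\le-\varepsilon.\tag{5}$$

Write $I_\eta(x)=\{i\in I:c_i(x)\ge-\eta\}$.

**Definition 2**

(i) *A point $x\in\mathcal F$ is terminal if $I_\eta(x)\notin\mathcal K$.*

(ii) *Two points $y$ and $y+sd$, with $s>0$, form a conflict if $d\in V_0$ and $f(y+sd)>f(y)-2\kappa s$, or if $d\in V_i$ and $c_i(y+sd)>c_i(y)-2\kappa s$ for some $i\in I$.*

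**Lemma 5** *Given a conflict for an index $i\in\{0,\dots,m\}$, one can find a gradient of the corresponding function at distance at least $\varepsilon^2/4$ from $G_i$. This takes $O(1)$ expected evaluations, all within $\delta/4$ of the segment joining the two points.*

*Proof* Translate the segment by a uniform random vector of norm at most $\min\{\varepsilon s/16,\delta/4\}$. The increment of the function along it still exceeds $-5\varepsilon s/8$. Let $g'$ be the gradient at a uniform point of the translated segment. By the theorems of Rademacher and Fubini, $g'$ exists almost surely and $\mathbb E[g'^Td]\ge-5\varepsilon/8$. Since $g'^Td\le1/\varepsilon$, we have $g'^Td\ge-3\varepsilon/4$ with probability at least $\varepsilon^2/16$. Repeat until this happens, and apply (5). □

Every procedure below is *interrupted* as soon as its evaluated points include a terminal point or a conflict. Lemmas 6–10 describe what happens in the absence of an interruption. Their cost bounds hold in any case, with evaluations counted up to the interruption.

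For $p\in\mathcal F$ we use a variant of the improvement function of [3]:
$$\psi_p(x)=\max\{c_0^p(x),C(x)\},$$
$$c_0^p(x)=\max\big\{f(x)-f(p)+\kappa\,t(x-p),\ \ \kappa\|x-p\|-t(x-p)\big\}.$$
Both functions are 2-Lipschitz. We write $c_0$ when $p$ is clear, and $p\preceq x$ when $\psi_p(x)\le0$. Thus $p\preceq x$ means that

$$x\in\mathcal F,\qquad f(x)\le f(p)-\kappa\,t(x-p),\qquad\kappa\|x-p\|\le t(x-p).\tag{6}$$

**Lemma 6**

(i) *If $p\preceq q$, then $\psi_p\le\psi_q$. In particular, $\preceq$ is transitive.*

(ii) *If $0\le i\le m$, $d\in V_i$, $s\ge0$, and $y$ and $y+sd$ have been evaluated, then $c_i(y+sd)\le c_i(y)-\kappa s$.*

(iii) *Let $q\succeq p$ be an evaluated point, $d=d_{I_\eta(q)}$ and $0\le s\le\bar s$. If $q+sd$ is evaluated, then $\psi_p(q+sd)\le-\kappa s$.*

*Proof* Part (i) follows from $c_0^p(x)\le c_0^p(q)+c_0^q(x)$. Part (ii) follows from the absence of conflicts and from $\kappa\|d\|-1\le-1/2$. In (iii), $d$ is defined because $q$ is not terminal. Part (ii) covers $c_0$ and the indices in $I_\eta(q)$. Every other constraint stays below $-\eta+s\|d\|\le-\eta/2\le-\kappa s$. □

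We call the move in (iii) a *short step* of duration $s$.

To describe longer moves, fix $p\in\mathcal F$, a point $x$ and $r>0$. Evaluate on a $(\theta r/4)$-net of $\mathbb B_{6r/\kappa}(x)$ with $O(1)$ points. Let $\hat\psi(y)$ be the maximum of $\psi_p(z)-2\|y-z\|$ over the net points $z$. On this ball,

$$\hat\psi\le\psi_p\le\hat\psi+\theta r.\tag{7}$$

An *$r$-track* from $x$ is a continuous path from $x$ to a point $b$ with $t(b-x)=r$, every point $y$ of which satisfies

$$u\le2r,\qquad\kappa\|y-b\|\le2u,\qquad\hat\psi(y)\le\kappa u/2,\qquad\text{where }u=t(b-y).\tag{8}$$

The first two conditions keep the path in $\mathbb B_{6r/\kappa}(x)$. Searching for a track needs no further evaluations.

**Algorithm 1** JUMP$(p,r)$

*Step 0. Short moves.* If $r<\eta$, take $O(1)$ short steps from $p$ of total duration $r$ and return the last point. Otherwise put $y^0=p$, $l=0$, and $r_j=2^{-j}r$ for $j\ge0$.

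*Step 1. Track search.* Search for an $r_l$-track from $y^l$. If there is none, fail. Otherwise let $y^{l+1}$ be its end and increase $l$ by one. Repeat this step while $r_l\ge\eta$.

*Step 2. Final search.* Evaluate on a $(\kappa^2\eta/4)$-net of $\mathbb B_{\eta/2}(y^l)$. Return a net point $q\succeq p$ if there is one, and fail otherwise.

A call costs $O(\log(2+r/\eta))$ evaluations. In Step 2 we have $r\le t(y^l-p)<2r$. Hence every returned point $q$ satisfies

$$p\preceq q,\qquad r/2\le t(q-p)\le3r.\tag{9}$$

**Algorithm 2**

*Step 0. Initialization.* Put $\bar r=\eta^\alpha/\log(1/\eta)$ and $k=0$.

*Step 1. New subgradient sets.* Evaluate at $x^k$, and let each $G_i$ consist of the subgradient returned.

*Step 2. Direction finding.* If $\emptyset\notin\mathcal K$, output $x^k$ and stop. Otherwise form $t$ and the $d_J$, and put $p=x^k$.

*Step 3. Advance.* While $t(p-x^k)<\kappa\delta/8$, replace $p$ by JUMP$(p,\bar r)$. If a call fails, go to Step 4. If the loop ends, put $x^{k+1}=p$, increase $k$ by one and go to Step 1.

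*Step 4. Repair.* Apply the procedure of Lemma 11 below to the failed call.

*Step 5. Interruption.* Enter this step as soon as $x^k$ and the points evaluated since Step 2 include a terminal point or a conflict. In the first case, output the terminal point and stop. In the second, add the gradient of Lemma 5 to $G_i$ and go to Step 2.

## 5 Complexity analysis

We show that a failed jump leads to an interruption at moderate cost. The main point is that, if a track starts near a feasible point, we can find a feasible point near its end. Throughout this section $r\ge\eta$ and $\Lambda=\log_2(2r/\eta)$.

**Lemma 7** *Let $q\succeq p$ be an evaluated point with $\|q-x\|\le\kappa r/8$. With $O(\Lambda^2)$ evaluations, one obtains either a failed call JUMP$(p',r')$ with $r'\le r/2$, or a path from $x$ to a point $a$ with $t(a-x)=r$ on which*

$$u\le2r,\qquad\kappa\|y-a\|\le2u,\qquad\psi_p(y)\le\kappa u/2-\nu,\qquad\text{where }u=t(a-y).\tag{10}$$

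*Proof* Put $q_0=q$ and $u_j=t(x)+r-t(q_j)$, so that $|u_0-r|\le r/32$. While $u_j>\bar s$, let $q_{j+1}=\text{JUMP}(q_j,\theta u_j)$. Note that $\theta u_j\le r/2$, and suppose that no call fails. By (9),
$$(1-3\theta)u_j\le u_{j+1}\le(1-\theta/2)u_j .$$
The process therefore stops at an index $M=O(\Lambda)$ with $\bar s/2\le u_M\le\bar s$. Let $a$ be the end of a short step of duration $u_M$ from $q_M$. Evaluate at $a$ and at $O(1)$ points of $[q_M,a]$ spaced at most $\nu/4$ apart. We take the polygon $x,q_0,\dots,q_M,a$.

Clearly $u\le2r$ on it. Since $q_j\preceq a$, (6) and convexity give $\kappa\|y-a\|\le u$ from $q_0$ onward. On $[x,q_0]$ we have $|u-r|\le r/32$, and so
$$\kappa\|y-a\|\le\kappa^2r/8+u_0\le2u,\qquad\psi_p(y)\le\kappa r/4\le\kappa u/2-\nu .$$
On $[q_j,q_{j+1}]$ we have $u\ge u_j/2\ge\bar s/2$. By (6) and (9),
$$\psi_p(y)\le6\theta u_j/\kappa\le\kappa u/4\le\kappa u/2-\nu .$$
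At the evaluated points of $[q_M,a]$, Lemma 6(iii) gives $\psi_p\le-\kappa(u_M-u)\le\kappa u/2-2\nu$. Lipschitz continuity gives (10) between them. □

We next encode feasibility and descent directions by continuous functions that are cheap to determine. Fix $p$ and $r$. Call the index $0$, and each $i\in I$ with $\{i\}\in\mathcal K$, *regular*. Put
$$\varphi=\max\{c_i: i\text{ regular}\},\qquad\omega=\theta\eta/2 .$$
A feasible point at which $c_i\ge-\eta$ for some nonregular $i$ is terminal.

Tile $\mathbb R^n$ by cubes of diameter $2^{j_0}\omega\in[r,2r)$, with $j_0$ an integer. Recursively split a cube $Q$ with center $z_Q$ and diameter $\ell$ into $2^n$ equal cubes if
$$\ell>\omega\quad\text{and}\quad|\varphi(z_Q)|\le4\ell .$$
The unsplit cubes are the *leaves*. A cube is *close* to a point or set if their distance is less than $\omega/2$. If $Q$ is close to $y$, then $\|y-z_Q\|\le\ell$. In particular, if $Q$ is a leaf close to $y$ and $\ell>\omega$, then

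$$\varphi\text{ has constant sign and }|\varphi|>2\omega\text{ on }[y,z_Q].\tag{11}$$

Give each leaf $Q$ the sign $-1$ if $p\preceq z_Q$, and $+1$ otherwise. Give it the direction $d_J$, where $J=I_{\eta/2}(z_Q)$ if this set is in $\mathcal K$, and $J=\emptyset$ otherwise. Let $\chi(y)$ and $v(y)$ be the averages of these signs and directions, with weights proportional to $\max\{0,\omega/2-\operatorname{dist}(y,Q)\}$. Then $\chi:\mathbb R^n\to[-1,1]$ and $v:\mathbb R^n\to V_0$ are continuous.

Put $d_0=d_\emptyset$, and $d_i=d_{\{i\}}$ for the other regular indices. The *witnesses* of a point $z$ lie on the lines $z+\mathbb Rd_i$, $i$ regular. They are the points whose times are obtained by rounding $t(z)$ up or down to a multiple of $2^j\omega$, for $0\le j\le j_0$. There are $O(\Lambda)$ of them. A cube is *sound* if its center forms no conflict with any of its witnesses.

To *read* a set $Y$, we descend through the cubes close to $Y$. We evaluate at each center and, when a cube is split, at the witnesses of its center. This determines $\chi$ and $v$ on $Y$. Reading is interrupted at the first split cube that is not sound. So if $\operatorname{diam}Y=O(r)$, its cost is

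$$O\big(\Lambda\,(1+\#\{\text{sound split cubes close to }Y\})\big).\tag{12}$$

This is $O(\Lambda^2)$ when $\operatorname{diam}Y=O(\omega)$.

**Lemma 8** *Given $y$ and $s\ge0$, the following hold after $O(\Lambda^2)$ evaluations.*

(i) *If $\chi(y)<1$, we have an evaluated point $q\succeq p$ with $\|q-y\|\le\omega$.*

(ii) *If $\chi(y)>-1$, then $\psi_p(y)\ge-2\omega$.*

(iii) *If $\chi(y)=0$, then $\psi_p(y-sv(y))\ge\kappa s-2\omega$.*

*Proof* Read $\{y\}$, and evaluate at $y$ and $y-sv(y)$. Let $Q$ range over the leaves close to $y$.

*Case I: $\varphi(y)>2\omega$.* We have $\varphi(z_Q)>0$ for every $Q$, by (11) or, for the smallest leaves, by Lipschitz continuity. Thus $\chi(y)=1$ and all claims hold.

*Case II: $\varphi(y)<-2\omega$.* In the same way, $\varphi<0$ on each segment $[y,z_Q]$. Suppose that one of these segments has exactly one feasible end. Then $O(\Lambda)$ bisections give a feasible and an infeasible point on it at most $\eta$ apart. The violated constraint is not regular, so the feasible point is terminal and we are interrupted. Otherwise $y$ and the $z_Q$ are all feasible or all infeasible. In the first situation $\chi(y)=-1$ and we take $q=y$. In the second, $\chi(y)=1$ and $\psi_p(y)>0$.

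*Case III: $|\varphi(y)|\le2\omega$.* Claim (ii) is immediate, and by (11) every $Q$ has diameter $\omega$. If $\chi(y)<1$, one of the centers, say $q$, satisfies $p\preceq q$. This proves (i).

Since $q$ is not terminal and $4\omega\le\eta/2$, we have $I_{\eta/2}(z_Q)\subset I_\eta(q)\in\mathcal K$ for every $Q$. Choose a regular $i$ with $c_i(y)=\varphi(y)$. If $i\ne0$, then $i\in I_{\eta/2}(z_Q)$ for every $Q$. So in either case $v(y)\in V_i$. Lemma 6(ii) gives $c_i(y-sv(y))\ge c_i(y)+\kappa s$, which proves (iii). □

The next lemma shows that a randomly placed point is seldom expensive to read.

**Lemma 9** *Let $y$ be uniform in a ball of radius $\rho\in(0,\theta r]$. The probability that $y$ lies within $3\ell$ of the center of a sound split cube of diameter $\ell$ is $O(\ell/\rho)$.*

*Proof* Each such center $z$ satisfies $|c_i(z)|\le4\ell$ for some regular $i$. Fix $i$. Suppose that two points $y_1$ and $y_2=y_1+Sd_i$ of the ball, with $S\ge0$, lie within $3\ell$ of such centers $z_1$ and $z_2$. By Fubini's theorem it suffices to prove $S=O(\ell)$.

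We have $S\le2\theta r$ and may assume $S>7\ell$. The interval $[t(z_1),t(z_2)]$ then has length at least $S-6\ell>\omega$ and less than $r$. Take the largest $j\le j_0$ for which it contains a multiple $\tau$ of $2^j\omega$. This multiple is unique, by the maximality of $j$ or, if $j=j_0$, by the bound on the length.

Hence the points $o_1\in z_1+\mathbb Rd_i$ and $o_2\in z_2+\mathbb Rd_i$ of time $\tau$ are witnesses of $z_1$ and $z_2$. Both are within $O(\ell)$ of the point of time $\tau$ on $y_1+\mathbb Rd_i$. Soundness gives the inequality of Lemma 6(ii) for the pairs $z_1,o_1$ and $o_2,z_2$. Therefore
$$\kappa(S-6\ell)\le c_i(z_1)-c_i(o_1)+c_i(o_2)-c_i(z_2)\le8\ell+2\|o_1-o_2\|=O(\ell).\qquad\square$$

**Lemma 10** *Suppose that we are given a path from $x$ to $a$ as in Lemma 7 and an $r$-track from $x$ to $b$. With $O((r/\eta)^{n-3}\Lambda^5)$ expected evaluations, one finds an evaluated point $q'\succeq p$ with $\|q'-b\|\le\kappa r/16$.*

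*Proof* We define a map of nonzero degree, show that each of its zeros yields $q'$, and then find a zero.

*The map.* Let $\gamma:[0,1]\to\mathbb R^n$ run from $a$ back to $x$ along the first path, and then to $b$ along the track. Extend it by constants to $[-1,2]$, and put $u(\sigma)=t(a-\gamma(\sigma))\in[0,2r]$. Let $e(\sigma)$ equal $2\sigma$ on $[-1,0]$, zero on $[0,1]$, and $2(\sigma-1)$ on $[1,2]$.

Let $E=\{w:t(w)=0\}$, and let $W_0\subset E$ be an $(n-1)$-dimensional cube with center $0$ and half side $10r/\kappa$. Put $\lambda=\theta\kappa/(10\sqrt n)$. Consider any continuous $X:W_0\to\mathbb R^n$ with

$$\|X(w)-a-w\|\le\lambda\|w\|,\tag{13}$$

and note that $\lambda\|w\|\le\theta r$ on $W_0$. Define $\Phi_X:W_0\times[-1,2]\to E\times\mathbb R$ by
$$\Phi_X(w,\sigma)=\big(a+w-u(\sigma)\,v(X(w))-\gamma(\sigma),\ \ \chi(X(w))+e(\sigma)\big).$$

By (5), (8) and (10), the first component differs from $w$ by at most $9r/\kappa$. The second is negative at $\sigma=-1$ and positive at $\sigma=2$. So the linear homotopy from $\Phi_X$ to the identity has no zero on the boundary, and $\Phi_X$ has degree one.

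*Its zeros.* Let $(w,\sigma)$ be a zero. Apply Lemma 8 with $y=X(w)$ and $s=u=u(\sigma)$.

If $\sigma<0$, then $w=0$, $y=a$ and $\chi(a)>0$. Lemma 8(ii) gives $\psi_p(a)\ge-2\omega>-\nu$, contrary to (10).

If $\sigma>1$, then $a+w=b$ and $\chi(y)<0$. Lemma 8(i) gives $q'$ within $\theta r+\omega\le\kappa r/16$ of $b$.

If $0\le\sigma\le1$, then $\chi(y)=0$ and $\gamma(\sigma)=a+w-uv(y)$. By (13) and Lemma 8(iii),

$$\psi_p(\gamma(\sigma))\ge\kappa u-2\omega-2\lambda\|w\|.\tag{14}$$

If $\gamma(\sigma)$ were on the first path, (5) and (10) would give $\|w\|\le3u/\kappa$, and so $2\lambda\|w\|\le\kappa u/2$. Then (14) would contradict (10). Hence $\gamma(\sigma)$ is on the track. Now (7), (8) and (14) give $u\le8\theta r/\kappa$. The point $q'$ of Lemma 8(i) therefore satisfies
$$\|q'-b\|\le\omega+\theta r+\frac u{2\kappa}+\frac{2u}\kappa\le\frac{22\theta r}{\kappa^2}\le\frac{\kappa r}{16}.$$

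*Finding a zero.* Let $h=O(\Lambda)$ be the number of halvings that reduce the diameter of $W_0$ to at most $\omega$. We construct cubes $W_0\supset\dots\supset W_h$, each being one of the $2^{n-1}$ half-size subcubes of its predecessor.

At stage $j=0,\dots,h-1$, draw a fresh vector $\xi_j$ uniformly from $\mathbb B_{\lambda/h}(0)\subset\mathbb R^n$ and put
$$X_j(w)=a+w+\sum_{i=0}^j\pi_i(w)\xi_i,\qquad\pi_0(w)=\|w\|,\qquad\pi_i(w)=\operatorname{dist}(w,E\setminus W_i)\ \ (i\ge1).$$
For $i\ge1$ the origin is not interior to $W_i$, so $\pi_i(w)\le\|w\|$. Thus $X_j$ satisfies (13), and it is 2-Lipschitz. Let $\Gamma_j$ be the union of the $n-1$ central sections of $W_j$ parallel to its facets, together with $\partial W_0$ when $j=0$. Read $X_j(\Gamma_j)$.

We maintain that $\Phi_{X_j}$ has nonzero degree on $W_j\times[-1,2]$. For $j\ge1$, the maps $X_j$ and $X_{j-1}$ agree on $\partial W_j$, whose image has already been read. The signs of the second component at $\sigma=-1$ and $\sigma=2$ are fixed. So passing from $X_{j-1}$ to $X_j$ does not change the degree.

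After the reading, $\Phi_{X_j}$ is known on $\partial W\times[-1,2]$ for each half-size subcube $W$ of $W_j$. If it has a zero there, we stop. Otherwise these values and the fixed signs determine its degree on each $W\times[-1,2]$. By additivity one of these degrees is nonzero, and we take that subcube as $W_{j+1}$. After the last stage, reading $X_{h-1}(W_h)$ costs $O(\Lambda^2)$ evaluations and reveals a zero.

*The cost.* Fix a stage $j$ and a diameter $\ell$, and condition on the earlier stages. The cubes and their soundness do not depend on $\xi_j$. The set $\Gamma_j$ consists of $O(1)$ cubes of dimension $n-2$ and side $O(r)$. Take an $\ell$-net of it made of regular grids with spacing of order $\ell$; it has $O(1)$ points if $W_j$ has side below $\ell$.

A cube of diameter $\ell$ close to $X_j(\Gamma_j)$ has its center within $3\ell$ of $X_j(w)$ for some net point $w$. Each net point accounts for $O(1)$ such cubes. The point $X_j(w)$ is uniform in a ball of radius $\lambda\pi_j(w)/h\le\theta r$. By Lemma 9, the expected number of sound split cubes of diameter $\ell$ close to $X_j(\Gamma_j)$ is
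$$O\Big(\Lambda\sum_w\min\{1,\ell/\pi_j(w)\}\Big).$$

On a central section, each of the $O(r/\ell)$ shells $i\ell\le\pi_j(w)<(i+1)\ell$ contains $O((r/\ell)^{n-3})$ net points. Their total contribution to the sum is $O((r/\ell)^{n-3}\Lambda)$. On $\partial W_0$ we have $\pi_0\ge r$, so its contribution at stage zero is $O((r/\ell)^{n-3})$. The expected number above is thus $O((r/\eta)^{n-3}\Lambda^2)$. Summing over the $O(\Lambda)$ diameters and the $O(\Lambda)$ stages, and applying (12), completes the proof. □

**Lemma 11** *From a failed call JUMP$(p,r)$ one can force an interruption with $O((r/\eta)^{n-3}\Lambda^7)$ expected evaluations, all within $O(r)$ of $p$.*

*Proof* Let $y^l$ and $r_l$ be as in the failed call. Starting from $q^0=p$, we construct evaluated points $q^l\succeq p$ with
$$\|q^l-y^l\|\le\kappa r_l/8 .$$

While $r_l\ge\eta$, apply Lemma 7 to $q^l$, $y^l$ and $r_l$. If it produces a failed call, restart the whole procedure from that call. Otherwise, by (7) and (10), its path is an $r_l$-track. So the track search from $y^l$ had succeeded, and $y^{l+1}$ is defined. Lemma 10 then gives $q^{l+1}$.

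Suppose that we reach $r_l<\eta$. Then the call failed in Step 2. Take a short step of duration $\bar s$ from $q^l$. Without an interruption, it ends in $\mathbb B_{\eta/2}(y^l)$ at a point where $\psi_p\le-\kappa^2\eta/2$. The nearest net point of Step 2 would then satisfy $\psi_p\le0$, contrary to the failure. Hence an interruption occurs.

Each restart at least halves $r$, and calls with $r<\eta$ do not fail. So there are $O(\Lambda)$ restarts, each with $O(\Lambda)$ applications of Lemmas 7 and 10. This gives the cost. The points used between restarts lie within a constant multiple of the current $r$ from the current $p$, and these distances form a geometric series. □

We can now state the upper bound.

**Theorem 2** *Fix $n\ge3$, $m\ge1$ and $\delta,\varepsilon\in(0,1]$, and let Assumption 1 hold. For all sufficiently small $\eta$, Algorithm 2 stops with probability one at a $(\delta,\varepsilon,\eta)$-stationary point. Its iterates $x^k$ are feasible, their objective values decrease, and the expected number of evaluations is*
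$$O\big(\eta^{-\alpha}\log^7(1/\eta)\big).$$
*The threshold for $\eta$ and the implied constant depend only on $n,m,\delta,\varepsilon$.*

*Proof* By (6), every call in Step 3 starts within $\delta/8$ of $x^k$. Since $\bar r\to0$, all points evaluated in Steps 3 and 4 lie in $\mathbb B_{\delta/4}(x^k)$ when $\eta$ is small. By Lemma 5, all stored subgradients come from $\mathbb B_{\delta/2}(x^k)$. They therefore belong to the Goldstein subdifferentials of radius $\delta$ at any output $x$.

An output is feasible and satisfies $I_\eta(x)\notin\mathcal K$. So some convex combination of elements of $G_0$ and of the $G_i$ with $c_i(x)\ge-\eta$ has norm at most $\varepsilon$. This proves stationarity.

By (6), each completed iteration gives a feasible $x^{k+1}$ with $f(x^{k+1})\le f(x^k)-\kappa^2\delta/8$. Hence there are $O(1)$ iterations. Within an iteration, each $G_i$ is an $(\varepsilon^2/4)$-separated subset of the unit ball, so Step 2 is executed $O(1)$ times.

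By (9), each execution is followed by $O(1/\bar r)$ calls in Step 3, at most one repair, and at most one use of Lemma 5. The expected total is
$$O\Big(\frac{\log(1/\eta)}{\bar r}+\Big(\frac{\bar r}\eta\Big)^{n-3}\log^7(1/\eta)\Big).$$
Since $(1-\alpha)(n-3)=\alpha$, this is the stated bound. □

**Remark 3** A problem with $n\le2$ can be regarded as a problem on $\mathbb R^3$ that ignores the extra variables. Thus $O(\log^7(1/\eta))$ expected evaluations suffice for all $n\le3$. Values of $\delta$ or $\varepsilon$ above one may be replaced by one.

## 6 Conclusions

We have determined the cost of the complementarity requirement in the feasible SQP-GS stopping test, at a fixed sampling radius and gradient tolerance. For fixed $n\ge4$, $m\ge4n-4$, $\delta>0$ and $0<\varepsilon\le1/(16n)$, the randomized evaluation complexity is $\eta^{-(n-3)/(n-2)}$ up to logarithmic factors. For $n\le3$ it is polylogarithmic. The order $\eta^{-1}$ can therefore be improved in each fixed dimension, but no smaller exponent works in all dimensions. The exact logarithmic factors, the least number of constraints that forces a polynomial cost, and the joint dependence on $\delta$, $\varepsilon$ and $\eta$ remain open.

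## References

1. Burke, J.V., Lewis, A.S., Overton, M.L.: A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. SIAM J. Optim. **15**, 751–779 (2005)
2. Curtis, F.E., Overton, M.L.: A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization. SIAM J. Optim. **22**, 474–500 (2012)
3. Tang, C.M., Liu, S., Jian, J.B., Li, J.L.: A feasible SQP-GS algorithm for nonconvex, nonsmooth constrained optimization. Numer. Algor. **65**, 1–22 (2014)
4. Zhang, J., Lin, H., Jegelka, S., Sra, S., Jadbabaie, A.: Complexity of finding stationary points of nonconvex nonsmooth functions. In: Proceedings of ICML, pp. 11173–11182 (2020)
5. Davis, D., Drusvyatskiy, D., Lee, Y.T., Padmanabhan, S., Ye, G.: A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. Adv. Neural Inf. Process. Syst. **35**, 6692–6703 (2022)
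6. Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)
7. Buzaglo, G., Kornowski, G.: Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787 (2026)
8. Ding, Y., Yuan, Y.X.: Deterministic oracle complexity for Goldstein stationarity in nonsmooth nonconvex optimization with constraints. arXiv:2611.06739 (2026)
9. Grimmer, B., Jia, Z.: Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690 (2023)
10. Fearnley, J., Goldberg, P., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**, Article 7 (2023)
11. Chen, X., Teng, S.H.: Paths beyond local search: a nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088; conference version in Proceedings of FOCS (2007)
12. Aldous, D.: Minimization algorithms and random walk on the $d$-cube. Ann. Probab. **11**, 403–413 (1983)
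13. Aaronson, S.: Lower bounds for local search by quantum arguments. SIAM J. Comput. **35**, 804–824 (2006)
14. Häggström, O., Mossel, E.: Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. Ann. Probab. **26**, 1212–1231 (1998)
15. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. In: Proceedings of COLT (2020)
16. Chen, X., Deng, X.: Matching algorithmic bounds for finding a Brouwer fixed point. J. ACM **55**, Article 13 (2008)
17. Ergün, F., Kannan, S., Kumar, S.R., Rubinfeld, R., Viswanathan, M.: Spot-checkers. J. Comput. Syst. Sci. **60**, 717–751 (2000)
18. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
19. Deimling, K.: Nonlinear Functional Analysis. Springer, Berlin (1985)
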